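# SHARP LIMITS ON INNOVATION-BASED LIKELIHOOD RATIO GRADIENT ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glynn and L'Ecuyer (1995) estimate gradients for Markov chains written as stochastic recursions in which a parameter enters only through the law of the innovations. We ask how good the best such representation of a given chain can be. Suppose that the transition laws are $d$-parameter exponential families whose moment generating functions are at most 2 on the unit ball. On any smaller ball, each transition then has bounded Fisher information in every direction, but we show that the least Fisher information of the innovations has worst-case order exactly $\sqrt d$. For one finite chain of this type, the innovation-based estimator loses a factor of order at least $\sqrt d$ in variance against the transition-based estimator, under every admissible representation. We also consider chains whose transition likelihood ratios are uniformly bounded in $C^r$. An admissible representation always exists locally if $r>1+d/2$, and need not exist if $r=1+d/2$.

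**Keywords:** Stochastic recursion, likelihood ratio, gradient estimation, Fisher information, hypercontractivity.

## 1. Introduction

Let $X=(X_n:n\ge0)$ be a Markov chain whose transition function $P(\theta,x,dy)$ depends on a parameter $\theta\in\mathbb R^d$. This paper concerns the ways in which $X$ can be written as

$$X_{n+1}=h(X_n,Z_{n+1}),\tag{1.1}$$

where the innovations $Z_n$ are i.i.d. with law $K_\theta$ and $h$ does not depend on $\theta$. We call $(h,K_\theta)$ a *representation* of the chain.

Glynn and L'Ecuyer (1995) take a smooth representation as given and derive two likelihood ratio (LR) gradient estimators. One is based on the innovations process (IP) and the other on the transition probabilities (TP). The TP estimator has the smaller variance, while the IP estimator is often easier to implement. In their M/M/1 experiments the two variances are mostly close.

Since the representation is the modeller's choice, one may hope that a good choice always brings IP close to TP. For a finite chain, the obvious candidate lets each innovation list an independent successor for every state. Its Fisher information is the sum of the informations of the rows of $P(\theta)$, so it can grow with the number of states. We determine how much better one can do for two classes of chains:

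i) Suppose that the rows are exponential families with moment generating functions at most 2 on the unit ball, and that $\theta$ ranges over a smaller ball. If $n$ rows depend on $\theta$, the least information of the innovations, per direction, has worst-case order $\min(n,\sqrt d)$. A single family $K_\theta$ with information $O(\sqrt d)$ drives every chain in the class.

ii) Suppose that the transition LRs are uniformly bounded in $C^r$. A local representation satisfying the smoothness assumptions of Glynn and L'Ecuyer is guaranteed if and only if $r>1+d/2$. In the worst case, the form (1.1) therefore costs $d/2$ derivatives.

Writing a single transition function as a random map is classical (Kifer 1986). Later work on LR methods, such as Rhee and Glynn (2017), Glynn and Olvera-Cravioto (2019) and Wang and Rhee (2026), gives further differentiability criteria and estimators. We know of no earlier bounds of the above kind on the best representation.

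The closest work lies in the comparison of experiments. A representation is an experiment that dominates every row of $P(\theta)$ in the sense of Blackwell (1953). The least information needed to simulate a parametrized channel was studied, to first order at a point, by Matsumoto (2010); see also Demkowicz-Dobrzański, Kołodyński and Guţă (2012). Van Handel (2025) proves that every centered subgaussian vector is dominated in convex order by a multiple of a standard Gaussian vector. This gives a dimension-free first-order bound when the scores are subgaussian. Our lower bound shows that subexponential scores admit no such bound, and our upper bound reproduces the transition laws exactly on a whole ball of parameters.

Exact sampling from noisy observations is also the subject of Bernoulli factories (Nacu and Peres 2005; Dughmi, Hartline, Kleinberg and Niazadeh 2017). A factory may draw as many observations as its particular target requires. In (1.1), one innovation must serve all states at once.

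Section 2 fixes the setting and gives two sampling lemmas. Sections 3 and 4 construct the representations for the two classes. Section 5 contains the examples showing that both constructions are sharp.

## 2. LR's for Representations of a Markov Chain

The state space and the innovation space are Polish, and $h$ is jointly measurable. A representation on an open set $\Lambda\subset\mathbb R^d$ must satisfy

$$K_\theta\{z:h(x,z)\in\cdot\,\}=P(\theta,x,\cdot)$$

for every $x$ and every $\theta\in\Lambda$. We call it *admissible at* $\theta_0$ if the following holds.

**(B1)** Near $\theta_0$, one has $K_\theta(dz)=k(\theta,z)K_{\theta_0}(dz)$, where $k(\cdot,z)$ is positive and continuously differentiable and $k(\theta_0,z)=1$. For each $q>0$ there is a $\delta>0$ such that

$$E_{\theta_0}\Big[\sup_{|\theta-\theta_0|<\delta}\big(k(\theta,Z)+k(\theta,Z)^{-1}+|\nabla k(\theta,Z)|\big)^q\Big]<\infty .$$

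By dominated convergence, this is the vector form of assumptions A6 and A7 of Glynn and L'Ecuyer (1995). Write $k'(z)=\nabla k(\theta_0,z)$ for the score and $I(\theta_0)$ for its covariance matrix, the Fisher information. For bounded $\psi$, differentiation under the integral gives

$$E_{\theta_0}[k'(Z)\,\psi(h(x,Z))]=\nabla\int\psi(y)P(\theta,x,dy)\Big|_{\theta=\theta_0}.\tag{2.1}$$

Thus the transition score is $p'(x,y)=E_{\theta_0}[k'(Z)\mid h(x,Z)=y]$.

Suppose that $X$ starts in a positive recurrent state and first returns there at time $\tau$. Let $g$ be a cost function with stationary mean $\alpha(\theta)$, and put $H=\sum_{n<\tau}(g(X_n)-\alpha(\theta_0))$. The two estimators are built from

$$G_{IP}=H\sum_{n=1}^{\tau}k'(Z_n),\qquad G_{TP}=H\sum_{n=1}^{\tau}p'(X_{n-1},X_n).\tag{2.2}$$

Under the conditions of Corollary 2 of Glynn and L'Ecuyer, both have mean $E_{\theta_0}[\tau]\nabla\alpha(\theta_0)$.

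Our constructions first produce a weighted sample. The next lemma removes the weight using exactly two draws. The identity behind it is familiar from tournament sampling; see, for example, Dathathri et al. (2024).

**Lemma 1.** *Let $\omega$ be a random element whose law depends on $\theta$ but not on $x$. Suppose that $(Y,F)$ is a measurable function of $(x,\omega)$, that $|F|\le1/2$, and that*

$$E_\theta[(1+F);\,Y\in B]=P(\theta,x,B)\tag{2.3}$$

*for all $x$, $B$ and $\theta\in\Lambda$. Then the chain has a representation whose innovation consists of two independent copies of $\omega$ and a uniform random number.*

*Proof:* Taking $B$ to be the whole space gives $E_\theta F=0$. Compute $(Y_1,F_1)$ and $(Y_2,F_2)$ from the two copies. Return $Y_1$ with probability $(1+F_1-F_2)/2$, and otherwise return $Y_2$. By symmetry, the result lies in $B$ with probability $E_\theta[(1+F_1-F_2);Y_1\in B]$. The term in $F_2$ vanishes by independence. □

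We next need a way of making weights bounded without introducing bias. Let $N(u,t^{-1})$ be the normal law on $\mathbb R^d$ with mean $u$ and covariance $t^{-1}$ times the identity. A draw from $N(\theta,t^{-1})$ is called an *observation of precision* $t$.

Independent observations are equivalent to a single observation whose precision is the sum of theirs. Indeed, their precision-weighted mean is such an observation, and their conditional law given that mean is free of $\theta$.

For $t'>t$, put $Q_{t,t'}\phi(z)=E\phi(z+\xi)$, where $\xi\sim N(0,1/t-1/t')$. The mean of $Q_{t,t'}\phi$ under $N(u,1/t')$ equals that of $\phi$ under $N(u,1/t)$. Write

$$\|\phi\|_{q;u,t}=\Big(\int|\phi|^q\,dN(u,t^{-1})\Big)^{1/q}.$$

After standardization, $Q_{t,t'}$ is the Ornstein–Uhlenbeck operator with squared correlation $t/t'$. The hypercontractive inequality of Nelson (1973) and its reverse form, due to Borell (1982), therefore give, for all $d$, $u$ and $t$,

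$$\|Q_{t,3t}\phi\|_{4;u,3t}\le\|\phi\|_{2;u,t},\tag{2.4}$$

$$\|Q_{t,6t}\phi\|_{-2;u,6t}\ge\|\phi\|_{1/2;u,t}\qquad(\phi>0).\tag{2.5}$$

The operator does not depend on $u$, so one smoothing step improves integrability at all parameter values simultaneously.

**Lemma 2.** *There is a positive integer random variable $J$, with a universal law and with $E[3^{qJ}]<\infty$ for all $q$, having the following property. Suppose that $\|\phi\|_{2;\theta,t}\le24^{-2}$ for all $\theta\in\Lambda$. Then there is a function $\tilde\phi$ with $|\tilde\phi|\le1/12$ such that*

$$E_\theta\,\tilde\phi(J,\zeta)=\int\phi\,dN(\theta,t^{-1}),\qquad\theta\in\Lambda,$$

*where, given $J$, $\zeta$ is an observation of precision $3^Jt$.*

*Proof:* Put $b_1=1/24$ and $b_{j+1}=b_j^{3/2}$. Then $b=\sum_jb_j\le1/12$. Let $P[J=j]=b_j/b$. These probabilities decay doubly exponentially, which gives the moment claim.

Starting from $\phi_0=\phi$, define

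$$\psi_j=Q_{3^{j-1}t,\,3^jt}\,\phi_{j-1},\qquad\chi_j=\psi_j\mathbf 1\{|\psi_j|\le b_j\},\qquad\phi_j=\psi_j-\chi_j .$$

We set $\psi_j=0$ on the Lebesgue null set where its defining integral fails to converge absolutely.

We claim that $\|\phi_j\|_{2;\theta,3^jt}\le b_{j+1}^2$ for all $\theta\in\Lambda$. This holds for $j=0$. If it holds for $j-1$, then (2.4) gives $\|\psi_j\|_{4;\theta,3^jt}\le b_j^2$. Since $|\phi_j|\le\psi_j^2/b_j$, it follows that

$$\|\phi_j\|_{2;\theta,3^jt}\le b_j^3=b_{j+1}^2 .$$

Smoothing preserves means and the remainders tend to zero. Hence

$$\int\phi\,dN(\theta,t^{-1})=\sum_{j\ge1}\int\chi_j\,dN(\theta,(3^jt)^{-1}).$$

Take $\tilde\phi(j,z)=b\,\chi_j(z)/b_j$. □

If $\phi$ depends measurably on further arguments, then so does $\tilde\phi$.

## 3. A Representation for Exponential Families of Transitions

In this section we assume that:

**(B2)** There is a measurable $\mathbb R^d$-valued function $T$ such that, for all $x$ and all $|\theta|\le1$,

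$$P(\theta,x,dy)=\frac{e^{\theta\cdot T(x,y)}}{m(\theta,x)}P(0,x,dy),\qquad m(\theta,x)=\int e^{\theta\cdot T(x,y)}P(0,x,dy)\le2 .$$

Fix $R\in(0,1)$ and let $\Lambda_R=\{|\theta|<R\}$. Constants written $C_R$, and those implied by $O(\cdot)$ in this section, depend only on $R$. We usually suppress $x$, and we write $\mu=P(0,x,\cdot)$.

Since $m(\theta)m(-\theta)\ge1$, we have $1/2\le m\le2$ on the unit ball. Convexity of $\log m$ then gives

$$|\nabla\log m(\theta)|\le\frac{\log4}{1-|\theta|}.\tag{3.1}$$

For a unit vector $u$ we also have $(u\cdot T)^4\le C_R\cosh((1-R)u\cdot T)$. The transition score $p'=T-\nabla\log m(\theta_0)$ therefore satisfies

$$\int(u\cdot p'(x,y))^4P(\theta_0,x,dy)\le C_R,\qquad\theta_0\in\Lambda_R.\tag{3.2}$$

The construction replaces $\theta$ by a noisy observation in the formula for $P(\theta,x,\cdot)$ and then corrects the error exactly. The precision needed is proportional to $|T|$, so we begin by grading the transitions by size.

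Put $A(y)=|T(y)|/\sqrt d$. Since $s\mapsto\cosh\sqrt s$ is convex,

$$\int\cosh A\,d\mu\le\frac1d\sum_{i=1}^d\int\cosh T_i\,d\mu\le2.\tag{3.3}$$

Let $\epsilon>0$ be small, depending only on $R$. For integers $l\ge1$, define

$$\ell(y)=1+\lfloor\epsilon A(y)\rfloor,\qquad\mu_l(dy)=2^{\ell(y)-1}\mathbf 1\{\ell(y)\le l\}\,\mu(dy),\qquad t_l=l\,\lceil\sqrt d/\epsilon^2\rceil .$$

Then

$$\sum_{l\ge1}2^{-l}\mu_l=\mu,\qquad\text{and}\qquad|T(y)|/t_l\le\epsilon\ \text{ whenever }\ell(y)\le l.\tag{3.4}$$

Finally, put

$$m_l(u)=\int e^{u\cdot T}d\mu_l,\qquad W_{l,t}(z)=\int e^{z\cdot T-|T|^2/(2t)}d\mu_l,\qquad W_l=W_{l,t_l}.$$

The quadratic correction in the exponent is that of the penalty method of Ceperley and Dewing (1999). The second-moment calculation below is the usual one for Gaussian multiplicative chaos (Kahane 1985).

**Proposition 1.** *Assume B2. For $\epsilon$ small enough, the following holds uniformly in $x$, $l$ and $\theta\in\Lambda_R$. If $|u-\theta|\le\epsilon$ and $\zeta\sim N(u,t_l^{-1})$, then*

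$$E\big[(W_l(\zeta)/m(\theta))^q\big]=1+O(\epsilon),\qquad q=\pm1,\pm2 .$$

*Proof:* The density $d\mu_l/d\mu$ equals 1 where $\epsilon A<1$, and lies in $[0,2^{\epsilon A}]$ elsewhere. It thus differs from 1 by at most $\epsilon Ae^{\epsilon A}$. For $|v|\le(1+R)/2$, apply Hölder's inequality with exponent $2/(1+R)$ on the factor $e^{v\cdot T}$. Together with B2 and (3.3), this gives

$$|m_l(v)-m(v)|\le\epsilon\int Ae^{\epsilon A}e^{v\cdot T}d\mu=O(\epsilon).$$

Take $7\epsilon\le(1-R)/2$. By (3.1),

$$m_l(v)/m(\theta)=1+O(\epsilon)\qquad\text{for }|v-\theta|\le7\epsilon.\tag{3.5}$$

Now let $t$ be $t_l$ or $t_l/6$, and let $\zeta\sim N(u,t^{-1})$. Gaussian integration gives

$$E\,W_{l,t}(\zeta)=m_l(u),\qquad E\,W_{l,t}(\zeta)^2=\int e^{u\cdot T}\,m_l(u+T/t)\,d\mu_l .$$

By (3.4), the argument $u+T/t$ is within $7\epsilon$ of $\theta$. Hence (3.5) shows that $U_t=W_{l,t}(\zeta)/m(\theta)$ has first and second moments $1+O(\epsilon)$. This settles $q=1,2$.

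For the negative moments, observe that $W_l=Q_{t_l/6,\,t_l}W_{l,t_l/6}$. By (2.5) and Hölder's inequality,

$$(E\,U_{t_l}^{-2})^{-1/2}\ \ge\ (E\,U_{t_l/6}^{1/2})^2\ \ge\ \frac{(E\,U_{t_l/6})^3}{E\,U_{t_l/6}^2}\ =\ 1+O(\epsilon).$$

The inequalities $1/EU\le EU^{-1}\le(EU^{-2})^{1/2}$ complete the proof. □

We can now define a tentative transition. Draw $L$ with $P[L=l]=2^{-l}$, and take an observation $\zeta$ of precision $t_L$. Using a uniform random number, draw $Y$ from the probability measure

$$e^{\zeta\cdot T(y)-|T(y)|^2/(2t_L)}\,\mu_L(dy)\,/\,W_L(\zeta).$$

Completing the square in the Gaussian density gives

$$P_\theta[L=l,\ Y\in dy]=2^{-l}\,e^{\theta\cdot T(y)}\,a_{l,y}(\theta)\,\mu_l(dy),\tag{3.6}$$

where

$$a_{l,y}(\theta)=\int\frac{N(\theta,t_l^{-1})(dz)}{W_l(z+T(y)/t_l)} .$$

The weight that corrects this law is $1/(m(\theta)a_{l,y}(\theta))$. It must be estimated, since $h$ may not depend on $\theta$.

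**Proposition 2.** *Assume B2 and let $\epsilon$ be small enough. There are a positive integer random variable $V$, with a universal law and all moments finite, and a measurable function $F_0$ with $|F_0|\le1/6$, such that*

$$E_\theta\,F_0(x,l,y,V,\zeta')=\frac1{m(\theta)a_{l,y}(\theta)}-1$$

*whenever $\theta\in\Lambda_R$ and $\ell(y)\le l$. Here, given $V$, $\zeta'$ is an observation of precision $Vt_l$.*

*Proof:* Fix $l'\ge1$. Let $\zeta_1,\zeta_2$ be independent observations of precisions $t_{l'}$ and $t_l$. The variable

$$1-\frac{W_{l'}(\zeta_1)}{W_l(\zeta_2+T(y)/t_l)}$$

has mean $1-m_{l'}(\theta)a_{l,y}(\theta)$. Expanding its square and using independence and Proposition 1, we find that its second moment is $O(\epsilon)$. Fix $\epsilon$ so that this is at most $24^{-4}$.

Conditioning on the precision-weighted mean gives a function of one observation of precision $t_l+t_{l'}$, with the same mean and no larger second moment. Apply Lemma 2 to this function. Then replace $l'$ by an independent copy $L'$ of $L$. Since $\sum_{l'}2^{-l'}m_{l'}=m$, we obtain a variable $D$ such that

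$$|D|\le1/12,\qquad E_\theta D=1-m(\theta)a_{l,y}(\theta).$$

It uses one observation of precision $3^J(t_l+t_{L'})\le3^J(1+L')t_l$.

Let $D_1,D_2,\ldots$ be independent copies of $D$, and let $M$ be independent of them, with $P[M=i]=2^{-i}$ for $i\ge1$. The product $2^MD_1\cdots D_M$ is bounded in absolute value by $1/6$. Its mean is

$$\sum_{i\ge1}\big(1-m(\theta)a_{l,y}(\theta)\big)^i=\frac1{m(\theta)a_{l,y}(\theta)}-1 .$$

The total precision used is at most $Vt_l$, where

$$V=\sum_{i=1}^M3^{J_i}(1+L_i').$$

This variable has a universal law and finite moments of all orders. Given $(V,\zeta')$, we can generate $M$, the $J_i$, the $L_i'$ and all the required observations by a randomization free of $\theta$. Let $F_0$ be the average of the product over that randomization. □

**Theorem 1.** *For every $d$ and every $R\in(0,1)$ there is a family $(K_\theta:\theta\in\Lambda_R)$, satisfying B1 at every point, such that:*

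*(a) every chain satisfying B2 has a representation on $\Lambda_R$ with innovation law $K_\theta$;*

*(b) $E_{\theta_0}(u\cdot k'(Z))^4\le C_R\,d$ for all $\theta_0\in\Lambda_R$ and all unit vectors $u$. In particular, $\|I(\theta_0)\|\le C_R\sqrt d$ in operator norm.*

*Proof:* We first modify the pair $(V,\zeta')$ so that its LR has the moments required by B1. Given $L=l$, this pair has a density $\gamma_{l,\theta}(v,z)$ on $\{1,2,\ldots\}\times\mathbb R^d$. Let $\gamma_*$ be the probability density proportional to $v^{-2}e^{-|z|}$. Draw $(V,\zeta')$ instead from $(\gamma_{l,\theta}+\gamma_*)/2$, conditionally independently of $(\zeta,Y)$ given $L$.

Set $F_0=0$ at values of $v$ where it has not been defined, and put

$$F=2F_0(x,L,Y,V,\zeta')-\sum_v\int F_0(x,L,Y,v,z)\,\gamma_*(v,z)\,dz .$$

Then $|F|\le1/2$, and

$$E_\theta[1+F\mid L=l,\ Y=y]=\frac1{m(\theta)a_{l,y}(\theta)}.$$

By (3.6) and (3.4),

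$$E_\theta[(1+F);\,Y\in B]=\sum_l2^{-l}\int_B\frac{e^{\theta\cdot T}}{m(\theta)}\,d\mu_l=P(\theta,x,B).$$

Let $\omega$ consist of $(L,\zeta,V,\zeta')$ and the uniform number used to draw $Y$. Its law depends only on $d$, $R$ and $\theta$. Lemma 1 proves (a).

It suffices to prove (b) and B1 for one copy of $\omega$. Given $L=l$, the score of $\zeta$ in direction $u$ has fourth moment $3t_l^2$. Writing $\gamma=\gamma_{l,\theta_0}$, the corresponding moment for $(V,\zeta')$ is

$$\frac12\sum_v\int\frac{(u\cdot\nabla_\theta\gamma)^4}{(\gamma+\gamma_*)^3}\,dz\ \le\ \frac32\,t_l^2\,E[V^2],$$

where $V$ on the right has its original law. Since $E[t_L^2]=O(d)$, part (b) follows.

For B1, constants may depend on $d$. Because the original $V$ has all moments, $v^{2+(d+1)/2}P[V=v]$ is bounded. Moreover,

$$(1+\sqrt t\,|z-\theta|)\exp(|z|-t|z-\theta|^2/2)$$

is bounded over $z\in\mathbb R^d$, $t\ge1$ and $|\theta|\le1$. Consequently,

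$$\gamma_{l,\theta}+|\nabla_\theta\gamma_{l,\theta}|\le C\,l^{(d+1)/2}\gamma_* .$$

The LR of $(V,\zeta')$, its reciprocal and its gradient are therefore bounded by a polynomial in $L$.

Under $\theta_0$, write $\zeta=\theta_0+G/\sqrt{t_L}$, with $G$ standard normal and independent of $L$. For $|\theta-\theta_0|<\delta\le1$, the LR of $\zeta$ and its reciprocal are at most $\exp(\delta(t_L+|G|^2))$. The bound for its gradient has an extra factor $t_L+|G|^2$. Since $L$ is geometric, any given moment of these bounds is finite for small $\delta$. This proves B1. □

**Corollary 1.** *Assume B2 and use the representation of Theorem 1. Let $\theta_0\in\Lambda_R$, and suppose that $E[H^4]$ and $E[\tau^2]$ in (2.2) are finite. Then, for every unit vector $u$,*

$$E(u\cdot G_{TP})^2\le C_R\big(E[H^4]E[\tau^2]\big)^{1/2},\qquad E(u\cdot G_{IP})^2\le C_R\sqrt d\,\big(E[H^4]E[\tau^2]\big)^{1/2}.$$

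*Proof:* Let $(M_n)$ be a martingale started at zero whose increments have conditional fourth moments at most $\kappa$. The martingale Rosenthal inequality (Burkholder 1973) gives $E[M_\tau^4]\le C\kappa E[\tau^2]$. Apply this with (3.2) and with Theorem 1(b), and use the Cauchy–Schwarz inequality. □

**Remark 1.** Theorem 1 concerns statistical efficiency. It does not bound the work needed to evaluate $h$.

## 4. A Representation for Smooth Transition Densities

We now drop the exponential form and ask only for an admissible representation near one point. The $C^r$ norm bounds all derivatives of order at most $\lfloor r\rfloor$. For non-integer $r$, it also bounds the Hölder seminorms of order $r-\lfloor r\rfloor$ of the highest derivatives. We assume that:

**(B3)** On a ball about $\theta_0$, one has $P(\theta,x,dy)=p(\theta,x,y)P(\theta_0,x,dy)$, where $p$ is jointly measurable, $p(\theta_0,x,y)=1$, and

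$$\sup_{x,y}\|p(\cdot,x,y)\|_{C^r}<\infty .$$

**Theorem 2.** *If B3 holds with $r>1+d/2$, then the chain has a representation on a neighborhood of $\theta_0$ that is admissible at $\theta_0$. In fact, $k$, $1/k$ and $\nabla k$ can all be taken bounded.*

*Proof:* Take $\theta_0=0$ and fix $s$ with $1+d/2<s<r$. Multiply $p-1$ by a smooth cutoff function equal to one near zero, and regard the product as a function on the torus. Let $(e_j)$ be the real trigonometric basis, with frequencies $n_j$, and put

$$\Phi(\theta)=\big((1+|n_j|)^{-s}(e_j(\theta)-e_j(0))\big)_j\in\ell^2 .$$

The space $C^r$ embeds in the Sobolev space $H^s$. Hence there are a constant $B>0$ and a measurable map $v(x,y)\in\ell^2$ such that, on a fixed neighborhood of zero,

$$p(\theta,x,y)-1=\langle v(x,y),\Phi(\theta)\rangle,\qquad|v(x,y)|\le B.\tag{4.1}$$

Let $G=(G_j)$ be an i.i.d. standard normal sequence. Define $\langle v,G\rangle$ as the limit of the partial sums when it exists, and as zero otherwise. Consider the Gaussian process $\Gamma(\theta)=\langle\Phi(\theta),G\rangle$. Its termwise derivatives have increments of variance $O(|\theta-\theta'|^{2\beta})$ for any $0<\beta<\min(1,s-1-d/2)$. By Kolmogorov's criterion, $\Gamma$ has a continuously differentiable version.

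Choose $b>0$ so that the event $\Omega_0=\{\sup|\nabla\Gamma|\le b\}$ has probability at least $7/8$. Up to a null set, this event is invariant under $G\mapsto-G$.

We now use the standard iteration that proves the dual form of Khintchine's inequality. For $v\in\ell^2$, put

$$\sigma_v=\sqrt{\pi/2}\,|v|\,\operatorname{sign}\langle v,G\rangle .$$

Then $E[\sigma_vG]=v$, coordinate by coordinate. By Bessel's inequality, the vector $v'=v-E[\sigma_vG;\Omega_0]$ satisfies

$$|v'|\le\big(E[\sigma_v^2;\Omega_0^c]\big)^{1/2}\le\sqrt{\pi/16}\,|v|\le|v|/2 .$$

Repeat this step and put $\phi_v=\sigma_v+\sigma_{v'}+\sigma_{v''}+\cdots$. This function is jointly measurable in $(v,G)$ and odd in $G$, and

$$|\phi_v|\le3|v|,\qquad E[\phi_vG;\Omega_0]=v.\tag{4.2}$$

Under the parameter $\theta$, give $G$ the density $1+6B\,\mathbf 1_{\Omega_0}\Gamma(\theta)$ with respect to its original law. This function has mean one by symmetry. For $|\theta|\le1/(12Bb)$ it lies in $[1/2,3/2]$ and has a bounded gradient.

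Using an independent uniform number, draw $Y$ from $P(0,x,\cdot)$, and put $F=\phi_{v(x,Y)}/(6B)$. Then $|F|\le1/2$. By oddness, (4.2) and (4.1),

$$E_\theta[F\mid Y=y]=E[\phi_{v(x,y)}\Gamma(\theta);\Omega_0]=p(\theta,x,y)-1 .$$

Thus (2.3) holds, and Lemma 1 finishes the proof. □

**Remark 2.** The proof needs the derivatives of the transition LRs to have smoothness greater than $d/2$. This is also the classical threshold for a Hölder ball to be a Donsker class (Dudley 1999).

## 5. Examples

We now show that neither the order $\sqrt d$ in Theorem 1 nor the exponent in Theorem 2 can be improved. Both examples allow an arbitrary innovation space and an arbitrary measurable $h$.

**Example 1.** Fix $1\le n\le\lceil\sqrt d\,\rceil$ and put $N=\lceil48d^2e^{2\sqrt d}\rceil$. The chain will choose one of $n$ menus at random, select an item from it by the multinomial logit rule, and start again. The items are described by the following feature vectors.

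**Lemma 3.** *There are a universal constant $C_1$ and vectors $y_{ij}\in\{-1,1\}^d$, for $i\le n$ and $j\le N$, such that*

$$\frac1N\sum_{j=1}^N\cosh(u\cdot y_{ij})\le2\qquad\text{for all }i\text{ and all }|u|\le1,\tag{5.1}$$

$$\Big|\sum_{i=1}^n\pm y_{ij_i}\Big|^2\le C_1nd\qquad\text{for all signs and all }j_1,\ldots,j_n.\tag{5.2}$$

*Proof:* Choose the vectors independently and uniformly. For fixed $|u|\le1$, the terms in (5.1) lie in $[0,e^{\sqrt d}]$ and have mean at most $e^{1/2}$. By Hoeffding's inequality, their average exceeds $e^{1/2}+1/4$ with probability at most $e^{-6d^2}$.

The unit ball has a net of mesh $1/(20\sqrt d)$ with at most $(41\sqrt d)^d$ points. Moving to the nearest net point changes each term by a factor of at most $e^{1/20}$, and $e^{1/20}(e^{1/2}+1/4)<2$. So (5.1) fails with probability at most

$$n(41\sqrt d)^de^{-6d^2}<1/2 .$$

A sum $\xi$ of $n$ independent fair signs satisfies $Ee^{\xi^2/(4n)}\le\sqrt2$. By Markov's inequality and a union bound, (5.2) fails with probability at most

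$$(2N)^n\,2^{d/2}\,e^{-C_1d/4}.$$

Since $n\log(2N)$ is at most a universal multiple of $d$, this is less than $1/2$ for a suitable $C_1$. □

The states are $0$, the menus $1,\ldots,n$, and the items $(i,j,\pm)$. From $0$ the chain moves to a uniformly chosen menu. From menu $i$ it moves to item $(i,j,\pm)$ with probability proportional to $e^{\pm\theta\cdot y_{ij}}$. From an item it returns to $0$.

Take $T=\pm y_{ij}$ on the transitions out of menus and $T=0$ elsewhere. By (5.1), the chain satisfies B2. Let $g$ be the first coordinate of $\pm y_{ij}$ at item $(i,j,\pm)$, and zero at the other states. We call the trace of a covariance matrix the *total variance*.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $\theta_0=0$, or let $|\theta_0|\le1-2/\sqrt d$. Every representation of this chain that is admissible at $\theta_0$ satisfies*

$$\operatorname{tr}I(\theta_0)\ge c\,nd .$$

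*If $n=\lceil\sqrt d\,\rceil$ and $\theta_0=0$, then $G_{TP}$ has total variance at most $d$, whereas $G_{IP}$ has total variance at least $c\,d^{3/2}$.*

*Proof:* Apply the same innovation $Z$ to all the menus, and put $T^{(i)}=T(i,h(i,Z))$. The mean of $T^{(i)}$ under $\theta$ is $\nabla\log m(\theta,i)$, and the derivative of this mean is the covariance matrix of $T^{(i)}$. Applying (2.1) to each coordinate and summing gives

$$E_{\theta_0}[k'(Z)\cdot T^{(i)}]=d-|\nabla\log m(\theta_0,i)|^2\ge d/2 .$$

The inequality follows from symmetry when $\theta_0=0$, and from (3.1) otherwise. Sum over $i$, and use the Cauchy–Schwarz inequality and (5.2):

$$\frac{nd}2\le E_{\theta_0}\Big[k'(Z)\cdot\sum_{i=1}^nT^{(i)}\Big]\le\big(\operatorname{tr}I(\theta_0)\big)^{1/2}(C_1nd)^{1/2}.$$

This proves the first claim with $c=1/(4C_1)$.

At $\theta_0=0$ we have $\tau=3$, $\alpha(0)=0$ and $H=g(X_2)=\pm1$. Hence $|G_{TP}|^2=d$ and $E|G_{IP}|^2=3\operatorname{tr}I(0)$. The two variables have the same mean, whose squared norm is at most $d$. Also $d\le\operatorname{tr}I(0)$, because $T^{(1)}$ is a conditional expectation of $k'(Z)$. The total variance of $G_{IP}$ is therefore at least $2\operatorname{tr}I(0)$. □

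**Remark 3.** The triangular estimator of Glynn and L'Ecuyer does not avoid the loss. In this example it is $H(k'(Z_1)+k'(Z_2))$, whose total variance is at least $\operatorname{tr}I(0)$. Nor does it help to replace the score by another square-integrable weight that depends on the innovation alone and satisfies (2.1), since the proof uses nothing else about $k'$.

To combine the bounds, let $\mathcal C(d,n)$ be the class of chains satisfying B2 in which at most $n$ rows depend on $\theta$. The case $n=\infty$ means no restriction. Define

$$\mathcal I_R(d,n)=\sup_{P\in\mathcal C(d,n)}\ \inf_{(h,K)}\ \sup_{\theta\in\Lambda_R}\|I(\theta)\|,$$

where the infimum is over representations of $P$ that are admissible throughout $\Lambda_R$.

**Corollary 2.** *For all $d\ge1$, $1\le n\le\infty$ and $0<R<1$,*

$$c\,\min(n,\sqrt d)\le\mathcal I_R(d,n)\le C_R\min(n,\sqrt d).$$

*Proof:* The lower bound is Theorem 3, with $\min(n,\lceil\sqrt d\,\rceil)$ menus. Theorem 1 gives the upper bound $C_R\sqrt d$.

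For finite $n$, let the innovation list independent draws from the rows that depend on $\theta$, together with a uniform number for the other rows. Under each row at $\theta_0\in\Lambda_R$, the variable $|T|$ has a finite exponential moment, so B1 holds. By (3.2), the information has norm at most $C_Rn$. □

**Example 2.** Let the states be $0$ and the vectors $n\in\{1,2,\ldots\}^d$. From $0$ the chain jumps according to a fixed law that charges every state. From $n$ it returns to $0$ with probability

$$w_n(\theta)=\frac12+\frac{\sin(n\cdot\theta)}{4|n|^{1+d/2}},$$

and otherwise it stays at $n$.

Since $1/4\le w_n\le3/4$, the return time to $0$ has a uniformly geometric tail. Every transition probability is analytic in $\theta$, and B3 holds with $r=1+d/2$ at every $\theta_0$. The transition scores are bounded, so $G_{TP}$ has moments of all orders whenever $g$ is bounded.

Let $\mathsf H(K,K')$ denote the Hellinger distance, that is, the $L^2$ distance between the square roots of the densities.

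**Theorem 4.** *No representation of this chain on an open set $\Lambda$ is admissible at any point of $\Lambda$. If $d=1$, every representation satisfies*

$$\limsup_{\theta'\to\theta}\frac{\mathsf H(K_{\theta'},K_\theta)}{|\theta'-\theta|}=\infty\qquad\text{for almost every }\theta\in\Lambda.\tag{5.3}$$

*In that case $K_\theta$ is almost nowhere differentiable in quadratic mean.*

*Proof:* Put $\phi_n(z)=\mathbf 1\{h(n,z)=0\}$, so that $w_n(\theta)=\int\phi_n\,dK_\theta$. Let $\Theta$ be a compact set of positive measure contained in a cube of side $2\pi$. We first show that no probability measure $\nu$ and jointly measurable function $D$ can satisfy both

$$\partial_1w_n(\theta)=\int\phi_n(z)D(\theta,z)\,\nu(dz)\quad\text{for all }n\text{ and almost all }\theta\in\Theta,\tag{5.4}$$

and

$$\int\|D(\cdot,z)\|_{L^2(\Theta)}\,\nu(dz)<\infty.\tag{5.5}$$

Suppose that they do, and let $B_N=\{N+1,\ldots,2N\}^d$. By the Riemann–Lebesgue lemma, $\int_\Theta\cos^2(n\cdot\theta)\,d\theta$ tends to half the measure of $\Theta$ as $|n|\to\infty$. So there is a $c'>0$ such that, for large $N$,

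$$\sum_{n\in B_N}\int_\Theta\partial_1w_n(\theta)\cos(n\cdot\theta)\,d\theta\ge c'N^{d/2}.\tag{5.6}$$

Put $c_n(z)=\int_\Theta D(\theta,z)\cos(n\cdot\theta)\,d\theta$. By (5.4) and the Cauchy–Schwarz inequality, the left side of (5.6) is at most

$$N^{d/2}\int\Big(\sum_{n\in B_N}c_n(z)^2\Big)^{1/2}\nu(dz).$$

Bessel's inequality shows that the integrand is bounded by a constant times $\|D(\cdot,z)\|_{L^2(\Theta)}$ and tends to zero as $N\to\infty$. By (5.5) and dominated convergence, the last display is $o(N^{d/2})$. This contradicts (5.6).

If B1 held at $\theta_0$, then (5.4) and (5.5) would hold with $\nu=K_{\theta_0}$, $D=\partial_1k$ and $\Theta$ a small closed ball. This proves the first claim.

Now let $d=1$. Since $\mathsf H$ is bounded, the set where the upper limit in (5.3) is finite is the union, over positive integers $b$, of the sets

$$\Theta_b=\{\theta\in\Lambda:\mathsf H(K_{\theta'},K_\theta)\le b|\theta'-\theta|\text{ for all }\theta'\in\Lambda\}.$$

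These sets are relatively closed, by the triangle inequality. If (5.3) fails, one of them contains a compact set $\Theta$ of positive measure and diameter less than $2\pi$.

Let $\nu$ be a mixture, with positive weights, of the $K_\theta$ over a countable dense subset of $\Theta$. By Hellinger continuity, $\nu$ dominates $K_\theta$ for every $\theta\in\Theta$. The curve $\xi_\theta=(dK_\theta/d\nu)^{1/2}$ is Lipschitz from $\Theta$ into $L^2(\nu)$. Extend it linearly across the gaps to the convex hull $[\theta_1,\theta_2]$ of $\Theta$.

A Lipschitz curve in a Hilbert space is the integral of its derivative. Thus

$$\xi_\theta=\xi_{\theta_1}+\int_{\theta_1}^\theta\eta_s\,ds,$$

with $\eta$ jointly measurable and $\|\eta_s\|_{L^2(\nu)}\le b$. The function

$$\xi^*=|\xi_{\theta_1}|+\int_{\theta_1}^{\theta_2}|\eta_s|\,ds$$

belongs to $L^2(\nu)$ and dominates every $|\xi_\theta|$. For $D=2\xi\eta$, the Cauchy–Schwarz inequality bounds the integral in (5.5) by

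$$2b\sqrt{\theta_2-\theta_1}\,\|\xi^*\|_{L^2(\nu)}<\infty .$$

Finally, the Lipschitz function $\theta\mapsto\int\phi_n\xi_\theta^2\,d\nu$ agrees with $w_n$ on $\Theta$. Their derivatives therefore agree almost everywhere on $\Theta$, which is (5.4). This contradiction proves (5.3). □

**Remark 4.** Glynn and L'Ecuyer note, in their Remarks 7 and 14, that much of their analysis does not need the form (1.1). Example 2 shows that this extension is strict. Even for a uniformly ergodic chain with one parameter and bounded transition scores, there may be no recursion on the given state space that satisfies their assumptions.

## References

[1] Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24**, 265–272.

[2] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180**, 225–234.

[3] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Prob.* **1**, 19–42.

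[4] Ceperley, D. M. and M. Dewing (1999). The penalty method for random walks with uncertain energies. *J. Chem. Phys.* **110**, 9812–9820.

[5] Dathathri, S., et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature* **634**, 818–823.

[6] Demkowicz-Dobrzański, R., J. Kołodyński and M. Guţă (2012). The elusive Heisenberg limit in quantum-enhanced metrology. *Nature Communications* **3**, 1063.

[7] Dudley, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

[8] Dughmi, S., J. D. Hartline, R. Kleinberg and R. Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. *Proc. 49th ACM Symposium on Theory of Computing*, 158–169.

[9] Glynn, P. W. and P. L'Ecuyer (1995). Likelihood ratio gradient estimation for stochastic recursions. *Adv. Appl. Prob.* **27**, 1019–1053.

[10] Glynn, P. W. and M. Olvera-Cravioto (2019). Likelihood ratio gradient estimation for steady-state parameters. *Stochastic Systems* **9**, 83–100.

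[11] Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* **9**, 105–150.

[12] Kifer, Y. (1986). *Ergodic Theory of Random Transformations*. Birkhäuser, Boston.

[13] Matsumoto, K. (2010). On metric of quantum channel spaces. arXiv:1006.0300.

[14] Nacu, Ş. and Y. Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Prob.* **15**, 93–115.

[15] Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211–227.

[16] Rhee, C.-H. and P. W. Glynn (2017). Lyapunov conditions for differentiability of Markov chain expectations: the absolutely continuous case. arXiv:1707.03870.

[17] van Handel, R. (2025). On the subgaussian comparison theorem. arXiv preprint.

[18] Wang, J. and C.-H. Rhee (2026). Unbiased derivative estimation for stationary mean of parameterized Markov chains. arXiv:2606.11487.
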